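# A Complete Classification of Probabilistic Reasoning given Distribution Evidence on Single Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning given distribution evidence has been divided into two types, according to whether each given distribution reflects all of the underlying evidence or only the evidence on its own variable. In this paper, we allow any collection of single-variable posteriors, each conditioned on an arbitrary known subset of the evidence. We assume finite variables, a positive prior, positive likelihoods, and conditionally independent pieces of evidence, each on a different variable. We prove that four rules are sound and complete: they decide in polynomial time which posteriors the collection determines for every such prior. If a posterior is not determined, then for suitable priors two sets of evidence give exactly the same input and almost mutually singular values of that posterior. When each observer reports once on its own variable, using its own evidence and possibly that of others, the full posterior is determined exactly when the observers form a hierarchy of groups and directed rings. Otherwise uniqueness fails on an open set of inputs. For this last setting we also give the classification when the prior may have zeros.

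## 1 Introduction

In reasoning given distribution evidence, the input consists of a prior $P(X_1,\dots,X_n)$ and new distributions of some of the variables. The target output is the posterior given the observations that caused these changes of belief. The observations themselves are not available. This happens, for example, when agents communicate beliefs instead of data [Valtorta *et al.* 2002].

[Matsushima 2005] made the problem precise by attaching a piece of implicit evidence $E_j$ to each observed variable $X_j$. In Type 1 reasoning, the given distribution of $X_j$ is conditioned on all the evidence. The posterior is then recovered by minimizing Kullback-Leibler (K-L) information, which the Iterative Scaling Procedure (ISP) does. In Type 2 reasoning, the given distribution is conditioned on $E_j$ alone, and ordinary propagation recovers the posterior. Related distinctions are studied in [Chan and Darwiche 2005], [Ben Mrad *et al.* 2015] and [Munk *et al.* 2023].

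These two types are extreme cases. An agent may have seen its neighbors' data but not everyone's, or may report a belief both before and after its own observation. The classifications above do not say whether correct reasoning is possible in such cases, or whether further types of correct reasoning exist. This paper answers both questions.

Our first step is to formalize reasoning from *reports*. A report is the posterior of one variable given a specified subset of the evidence.

Second, we give four rules, each with a procedure that recovers likelihoods from reports. Two are known: Type 1 reasoning and the Bayes factor. The other two are a minimization of conditional K-L information and a contraction around a ring.

Third, we prove our main result, Theorem 1: for positive priors and likelihoods, these rules are complete. Whatever they leave open cannot be recovered for all priors by any method, even approximately.

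Finally, we treat one report per piece of evidence. The classification then becomes a condition on a directed graph (Theorem 2), and we also obtain it for priors with zeros (Theorem 3).

## 2 Formalization of probabilistic reasoning given reports

Let $X_i$, $i\in I=\{1,\dots,n\}$, take finitely many values. Let $E_j$, $j\in I_C=\{1,\dots,k\}\subset I$, be the implicit evidence, with observed values $e_j$. We write $S-i$ for $S\setminus\{i\}$, $S+i$ for $S\cup\{i\}$, and $\triangle$ for symmetric difference.

**Assumption 1** *The joint distribution is $P(x)\prod_{j\in I_C}P(e_j|x_j)$, and the likelihoods $\beta_j(x_j)=P(e_j|x_j)$ of the observed values are positive.*

**Assumption 2** *$P(x)>0$ for every $x$.*

The factorization in Assumption 1 is that of [Matsushima 2005]. Assumption 2 is in force everywhere except Section 4.2.

For $S\subset I_C$, the posterior given $(e_j)_{j\in S}$ is

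$$P_S(x)\propto P(x)\beta_S(x),\qquad \beta_S(x)=\prod_{j\in S}\beta_j(x_j). \tag{1}$$

A likelihood matters only up to a constant factor, so any positive function can serve as $\beta_j$.

**Definition 1** *A report structure is a set $R$ of pairs $(i,S)$ with $i\in I$ and $S\subset I_C$. The input of the reasoning consists of $P$, $R$, and the report $P_S(X_i)$ for each $(i,S)\in R$. An explanation is any family $\beta=(\beta_j)$ that produces these reports. The target output is $P_{out}=P_{I_C}$ or, more generally, $P_S(X_J)$ for some $S\subset I_C$ and nonempty $J\subset I$.*

Type 1 reasoning has $R=\{(j,I_C):j\in I_C\}$. Type 2 reasoning has $R=\{(j,\{j\}):j\in I_C\}$.

**Definition 2** *$R$ determines a target if, for all finite alphabets and all priors, any two explanations of the same input give the same value of the target. $R$ determines $\beta_j$ if any two such explanations have proportional $j$th components.*

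**Example 1** *Three agents on a path share data with their neighbors, so that*
$$R=\{(1,\{1,2\}),\ (2,\{1,2,3\}),\ (3,\{2,3\})\}.$$
*Let the variables be binary. Let $P(x)$ be $59/150$ if $x_1=x_2=x_3$, $4/150$ if $x_1=x_3\ne x_2$, and $6/150$ otherwise. The likelihood ratios $\beta_j(1)/\beta_j(0)$ given by $(1,1,1)$, by $(\frac12,\frac83,\frac12)$ and by $(2,\frac38,2)$ all produce three uniform reports. The corresponding values of $P_{out}(X_1=1)$ are $1/2$, $7/18$ and $11/18$.*

Had these agents shared no data, or all of their data, the posterior would have been determined.

## 3 A complete set of rules

### 3.1 The rules and the classification theorem

The rules act on a set $U\subset I_C$, which indexes the likelihoods not yet recovered.

- **Rule 1 (group).** Let $T\subset I_C$. If $(i,T)\in R$ for every $i\in T\cap U$, delete $T\cap U$ from $U$.
- **Rule 2 (ratio).** If $i\in U$, $i\notin S$, and both $(i,S)$ and $(i,S+i)$ belong to $R$, delete $i$.
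- **Rule 3 (held-out).** Let $b\in T\cap U$. If $(b,T-b)\in R$, and $(i,T)\in R$ for every $i\in(T\cap U)-b$, delete $(T\cap U)-b$.
- **Rule 4 (ring).** For distinct $i,j\in U$, draw an arc $i\to j$ if some $(i,S)\in R$ has $S\cap U=\{i,j\}$. Delete the vertices of any directed cycle.

[Procedure 1]

```
begin
U := I_C;
while some rule deletes a nonempty set do apply it;
U* := U;
end
```

There are at most $k$ deletions, and Rules 1 and 3 need only be tested on sets $T$ that occur in $R$. So Procedure 1 runs in polynomial time.

**Theorem 1** *Under Assumptions 1 and 2, the following hold for every report structure $R$.*

*(a) $R$ determines $\beta_j$ if and only if $j\notin U^*$. In particular, $U^*$ does not depend on the order in which the rules are applied.*

*(b) $R$ determines $P_S(X_J)$ if and only if one of the following holds:*

- *(i) $S\cap U^*=\emptyset$;*
- *(ii) $J=\{i\}$ and $(i,S)\in R$;*
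- *(iii) $J=\{i\}$, $i\in I_C\setminus U^*$ and $(i,S\triangle\{i\})\in R$.*

*In particular, $R$ determines $P_{out}$ if and only if $U^*=\emptyset$.*

*(c) If $P_S(X_J)$ is not determined, then for every $\varepsilon>0$ there are finite alphabets, a positive prior, and two explanations of the same input whose values of $P_S(X_J)$ have total variation distance greater than $1-\varepsilon$.*

**Proof:** Soundness is Lemma 1 below. For the rest, see Appendix A. ∎

**Remark 1** *No rule can be omitted. For the following four structures, the only rule that can make the first deletion is Rule 1, 2, 3 and 4 respectively:*
$$\{(1,\{1\})\},\qquad \{(1,\{2\}),(1,\{1,2\})\},\qquad \{(1,\{1,2\}),(2,\{1\})\},$$
$$\{(1,\{1,2\}),(2,\{2,3\}),(3,\{1,3\})\}.$$

### 3.2 Basic procedures for the rules

Write $I(\cdot\|\cdot)$ for K-L information. We use two classical facts.

- Given a positive table $K$ and positive marginals $\mu_i$ for some of its variables, there is a unique distribution of the form $K\prod_i\gamma_i(x_i)$ with these marginals. It minimizes $I(\cdot\|K)$ under the marginal constraints, and ISP converges to it [Csiszár 1975].
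- A matrix with positive entries contracts Hilbert's projective metric $d(f,g)=\max\log(f/g)-\min\log(f/g)$ by a factor smaller than one [Birkhoff 1957].

**Lemma 1** *If $R$ determines $\beta_j$ for every $j\in I_C\setminus U$, then it determines $\beta_j$ for every $j$ that a rule deletes from $U$.*

**Proof:** For $T\subset I_C$, put $W=T\cap U$ and let $K_T(x_W)$ be the marginal of $P_{T\setminus U}$. This positive table is determined, and $P_T(x_W)\propto K_T\beta_W$.

*Rule 1.* Let $Q,Q'$ be the values of $P_T(X_W)$ under two explanations. They have the same single-variable marginals, and $\log(Q'/Q)$ is a sum of single-variable functions. Hence

$$I(Q\|Q')+I(Q'\|Q)=\sum_{x_W}(Q'-Q)\log(Q'/Q)=0. \tag{2}$$

Thus $\prod_{i\in W}\beta'_i/\beta_i$ is constant on the whole product space, and so is each factor. ISP computes these likelihoods.

*Rule 2.* By (1), $\beta_i(x_i)\propto P_{S+i}(x_i)/P_S(x_i)$.

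*Rule 3.* Put $A=W-b$. Let $q$ be the report $(b,T-b)$, and let $\mu_i$ be the report $(i,T)$ for $i\in A$. Consider the following procedure.

[Procedure 2]

```
begin
r_0 := q;
for t := 0, 1, 2, ... do
    begin
    find by ISP the product γ_t of functions of the X_i, i in A,
        such that Q_t := K_T (r_t / q) γ_t has the marginals μ_i;
    r_{t+1} := the marginal of X_b under Q_t;
    end
end
```

Fix any explanation $\beta$. Put $Q^*=P_T(X_W)$ and $r^*=P_T(X_b)$. The factor $\beta_b$ does not affect conditional distributions given $X_b$. Therefore $Q^*=Vr^*$, where

$$V(x_A|x_b)=P_{T-b}(x_A|x_b)=\alpha K_T\beta_A/q$$

for a constant $\alpha>0$. The ratio $Q_t/(Vr_t)$ equals $\gamma_t/(\alpha\beta_A)$. Its logarithm is a sum of functions of single variables in $A$, so it has the same mean under $Q_t$ and $Q^*$. Consequently,

$$I(Q_t\|Vr_t)=I(Q^*\|Vr_t)-I(Q^*\|Q_t)\le I(r^*\|r_t)-I(r^*\|r_{t+1}). \tag{3}$$

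Summing over $t$ shows that $I(Q_t\|Vr_t)\to0$. The $X_A$-marginal of $Vr_t$ is everywhere at least $\min V>0$. Pinsker's inequality then gives $\gamma_t\to\alpha\beta_A$. Since $\gamma_t$ does not depend on the explanation, each $\beta_i$ with $i\in A$ is determined.

*Rule 4.* If the report $\mu=P_S(X_i)$ gives the arc $i\to j$, then

$$\beta_i(x_i)\propto\frac{\mu(x_i)}{\sum_{x_j}K_S(x_i,x_j)\beta_j(x_j)}. \tag{4}$$

Taking reciprocals and multiplying by $\mu$ preserve Hilbert's metric, so (4) is a contraction. The composition around the cycle therefore has at most one fixed point up to scale. Every explanation gives such a fixed point, and repeating (4) around the cycle converges to it geometrically. ∎

**Remark 2** *Rule 3 is a minimum principle for conditional K-L information. On distributions $Q$ with the marginals $\mu_i$, the functional*
$$\sum Q\log\frac{Q(x_A|x_b)}{K_T/q}$$
*differs by a constant from $\sum Q\log(Q(x_A|x_b)/V)$. Its minimizers are exactly the feasible $Q$ with the true conditional distribution $V$.*

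Every elementary step of these procedures needs only a marginal of $P$ multiplied by single-variable functions. Such marginals are computed by ordinary propagation on a junction tree of the prior.

## 4 Reasoning given one report per piece of evidence

In this section,
$$R=\{(j,S_j):j\in I_C\},\qquad j\in S_j. \tag{5}$$
Let $G$ be the directed graph on $I_C$ with an arc $j\to l$ for each $l\in S_j-j$. A *component* is a strongly connected component of $G$.

A component $C$ is a *group* if $S_j$ is the same for all $j\in C$. In particular, a one-vertex component is a group. It is a *ring* if the subgraph induced on $C$ is a single directed cycle.

### 4.1 Positive priors

**Theorem 2** *Let $R$ have the form (5), under Assumptions 1 and 2.*

*(a) Every family of positive distributions of the $X_j$, taken as the reports, has an explanation.*

*(b) $R$ determines $P_{out}$ if and only if every component is a group or a ring.*

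*(c) If this condition fails, there are finite alphabets and a nonempty open set of priors and reports on which every input has at least two explanations with different $P_{out}$.*

**Proof:** Parts (a) and (c) are proved in Appendix B.

Suppose every component is a group or a ring. Order the components so that arcs between them point to earlier ones. Once the components before $C$ are deleted, $S_j\cap U=S_j\cap C$ for $j\in C$. Then Rule 1 or Rule 4 deletes $C$. Hence $U^*=\emptyset$.

Conversely, suppose $U^*=\emptyset$. Rules 2 and 3 never apply, since they need a report $(i,S)$ with $i\notin S$. A set $C$ deleted by Rule 1 or Rule 4 is strongly connected and has no arc to $U\setminus C$. By induction, no previously deleted vertex has an arc into $U$. So $C$ is a component. It is a group if Rule 1 was used and a ring if Rule 4 was used. Theorem 1 now gives (b). ∎

**Example 2** *If data sharing is symmetric, $P_{out}$ is determined exactly when $G$ is a disjoint union of complete graphs. If the reports have a fixed lag $\ell$, so that $S_j=\{1,\dots,\min(j+\ell,k)\}$, then $P_{out}$ is determined exactly when $\ell=0$ or $\ell\ge k-1$.*

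### 4.2 Priors with zeros

We now drop Assumption 2. This allows logical relations among the variables. It also covers evidence and reports on overlapping tuples of variables, since the $j$th tuple can be taken as $X_j$.

Let $C$ be a group or a ring. Call $D\subset C$ *balanced* if its indicator is a real linear combination of the indicators of the sets $S_i\cap C$, $i\in C$. The balanced sets are:

- in a group, $\emptyset$ and $C$;
- in a ring of odd length, all subsets;
- in a ring of even length, the subsets with equally many odd and even positions.

In each case $C$ itself is balanced.

**Theorem 3** *Let $R$ have the form (5), under Assumption 1 alone. Then $R$ determines $P_{out}$ if and only if every component is a group or a ring, and $S_j\cap C$ is balanced for every component $C$ and every $j\in I_C\setminus C$.*

**Proof:** *Sufficiency.* Let $\beta,\beta'$ be two explanations. Put $w_j=\beta'_j/\beta_j$ and $w_S=\prod_{j\in S}w_j$. All the $P_S$ have the same support $\Omega$ as $P$. Equality of the reports means that $E_{P_{S_i}}[w_{S_i}|X_i]$ is constant on $\Omega$ for each $i\in I_C$.

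Order the components as in Theorem 2. We show by induction that $w_{S_i\cap C}$ is constant on $\Omega$ for all $i\in C$. This makes $w_D$ constant for every balanced $D\subset C$. In the end $w_{I_C}$ is constant, as required.

For $i\in C$, the induction hypothesis and balancedness show that $w_{S_i\setminus C}$ is constant. If $C$ is a group, the argument of (2), applied on $\Omega$, shows that $w_C$ is constant.

If $C$ is a ring, number its vertices cyclically. There are constants $c_i>0$ such that

$$E_{P_{S_i}}[w_{i+1}|X_i]=c_i/w_i\quad\text{on }\Omega. \tag{6}$$

Taking extrema over $\Omega$ gives
$$c_i/\max w_i\ge\min w_{i+1},\qquad c_i/\min w_i\le\max w_{i+1}.$$
Thus $\max w_i/\min w_i$ is nondecreasing around the ring. It is therefore constant, and all these inequalities are equalities.

By (6), $w_{i+1}$ is minimal wherever $w_i$ is maximal, and maximal wherever $w_i$ is minimal. Let $\Omega_i$ be the set on which $w_i$ is extreme. Then $\Omega_i\subset\Omega_{i+1}$, so these sets all coincide, and $w_iw_{i+1}=c_i$ on them.

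This common set is nonempty, and for each $i\in C$ it is a union of level sets of $X_i$ in $\Omega$. So (6) remains valid after the set is removed. Repeating the argument on the remainder gives $w_iw_{i+1}=c_i$ on all of $\Omega$.

*Necessity.* The first condition follows from Theorem 2. Suppose $S_j\cap C$ is not balanced, where $j\notin C$. Then there is $\lambda\in\mathbb R^C$ whose sum is zero over each $S_i\cap C$, $i\in C$, but not over $S_j\cap C$. Its sum over $C$ is zero. Put $\lambda_j=-\sum_{l\in S_j\cap C}\lambda_l\ne0$.

Let all $X_i$, $i\in C+j$, equal one uniform bit $\xi$, and let the other variables be constant. Compare $\beta\equiv1$ with $\beta'_i=e^{\lambda_i\xi}$, $i\in C+j$. Since $j$ has an arc into $C$, no vertex of $C$ has an arc to $j$. So all reports agree. But $w_{I_C}=e^{\lambda_j\xi}$ is not constant. ∎

### 4.3 Comparisons with previous research

The survey [Ben Mrad *et al.* 2015] distinguishes likelihood evidence [Pearl 1988], fixed probabilistic evidence [Valtorta *et al.* 2002], and not-fixed probabilistic evidence. In our notation, these correspond to $S_j=\{j\}$, to $S_j=I_C$, and, when the findings are entered in order, to $S_j=\{1,\dots,j\}$. Rule 1 handles all three. Conversions between distributions and likelihoods in these settings are given in [Chan and Darwiche 2005] and [Pan *et al.* 2006].

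Rule 1 is the Type 1 reasoning of [Matsushima 2005], applied after the known likelihoods are absorbed into the prior. Rule 2 is the usual extraction of a Bayes factor; see [Wagner 2002]. We have not found Rules 3 and 4 stated as rules of evidential reasoning, but their proofs use known techniques. Procedure 2 is an alternating minimization in the sense of [Csiszár and Tusnády 1984]. The argument for Rule 4 follows the analysis of matrix scaling in [Franklin and Lorenz 1989].

The closest work with arbitrary subsets of evidence is [Babichenko and Garber 2018]. There all signals and reports concern the same binary variable. The reports are then affine in the log-likelihood ratios on the log-odds scale, and recovery is governed by the kernel of an incidence matrix. With different variables, that criterion no longer applies. The incidence matrix of Example 1 is invertible, yet the posterior is not determined.

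Requiring recovery for all positive distributions, and proving completeness by constructing two indistinguishable models, parallels identification in causal inference [Shpitser and Pearl 2006]. The symmetric case of Example 2 has a linear analogue: setting the entries outside a graph to zero preserves positive definiteness exactly when the graph is a disjoint union of complete graphs [Guillot and Rajaratnam 2012].

## 5 Conclusion

For single-variable reports under Assumptions 1 and 2, four rules account for everything that can be recovered for all priors. When each observer reports once as in (5), the only well-posed structures are hierarchies of Type 1 groups and rings. Priors with zeros impose one further condition, balancedness.

The classification is uniform over priors and alphabets, and a particular prior may allow more to be recovered. Joint reports and priors with zeros are treated here only for structures of the form (5).

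## Appendix A: Proof of Theorem 1

Lemma 1 gives the "if" part of (a). The "if" part of (b) follows from (1). In case (iii), one multiplies or divides the report by the recovered $\beta_i$.

For the converses, let $U\neq\emptyset$ be any set from which no rule deletes anything. We construct one input with two explanations that differ at every $j\in U$. The difficulty is that all the posteriors $P_T$ must come from one prior. Lemma 2 shows that their marginals on one part of each variable can nevertheless be prescribed separately. Lemma 3 supplies the marginals to prescribe.

### A.1 Prescribing all posteriors at once

Let $X_j=(Y_j,Z_j)$ for $j\in I_C$, with $Z_j\in\{0,1\}$, and let $X_i=Y_i$ for $i\notin I_C$. Identify $z\in\{0,1\}^k$ with a subset of $I_C$.

**Lemma 2** *Let $M_T$, $T\subset I_C$, be arbitrary positive distributions of $Y$. For all large $L$ there is a positive prior such that, with $\beta_j=L^{2z_j}$, the $Y$-marginal of $P_T$ is $M_T$ for every $T$. Moreover,*

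$$P_T(y,z)=L^{-|T\triangle z|}p_z(y),\qquad\text{where } p_z\to M_z\text{ as }L\to\infty. \tag{7}$$

**Proof:** The matrix $(L^{-|T\triangle z|})_{T,z}$ tends to the identity. So for large $L$ the equations
$$\sum_zL^{-|T\triangle z|}p_z(y)=M_T(y)$$
have a unique solution, which is positive and tends to $M_z(y)$. Put $P(y,z)=L^{-|z|}p_z(y)$. The equation for $T=\emptyset$ shows that $P$ has mass one. Since $2|T\cap z|-|z|=|T|-|T\triangle z|$, Formula (1) gives (7). ∎

### A.2 The distributions to prescribe

The arcs of Rule 4 form no cycle in $U$. So we can choose integers $m_j$, $j\in U$, that satisfy $|U|<m_j\le2|U|$ and increase strictly along every arc. Put $m_i=0$ for $i\notin U$, and $m(S)=\sum_{j\in S}m_j$. Then

$$m_i<m(S-i)\qquad\text{whenever }(i,S)\in R\text{ and }i\in S\cap U. \tag{8}$$

Indeed, $S\cap U=\{i\}$ is excluded by Rule 1. If $S\cap U=\{i,j\}$, then $i\to j$ is an arc. Otherwise $m(S-i)>2|U|$.

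Let $Y_i$ range over the integers from $-m_i$ to $m_i$, and put $s_S=\sum_{j\in S}y_j$. Let $\nu_j(y)\propto2^{-y/2}$ on the range of $Y_j$. By symmetry of the range, $E_{\nu_j}[2^{Y_j}]=1$.

**Lemma 3** *For every $T\subset I_C$ there is a positive distribution $M_T$ of $Y$ such that $E_{M_T}[2^{s_T}]=1$ and*

$$E_{M_T}[2^{s_S}|Y_i]=1\qquad\text{for every }(i,S)\in R\text{ with }S-i=T-i. \tag{9}$$

**Proof:** Put $W=T\cap U$, $s=s_W=s_T$, and

$$A=\{i\in W:(i,T)\in R\},\qquad B=\{i\in W:(i,T-i)\in R\},\qquad C=W\setminus A.$$

Since Rule 2 does not apply, $B\subset C$. We first construct a positive distribution of $Y_W$ with $E[2^s]=1$ and

$$E[2^s|Y_i]=1\quad(i\in A),\qquad E[2^{s-Y_c}|Y_c]=1\quad(c\in B). \tag{10}$$

If $A=\emptyset$, the product of the $\nu_j$ works. Suppose $A\ne\emptyset$, so that (10) implies $E[2^s]=1$. Since Rule 1 does not apply, $C\ne\emptyset$, and hence $m(C)\ge2$. Since Rule 3 does not apply, $B=\emptyset$ if $|C|=1$.

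The equations (10) are linear and homogeneous in the distribution. By the theorem of [Stiemke 1915], such a system has a strictly positive solution if and only if every nonnegative function in the span of its coefficient functions is zero. So suppose that

$$g(y_W)=f(y_A)(2^s-1)+\sum_{c\in C}h_c(y_c)(2^{s-y_c}-1)\ge0 \tag{11}$$

everywhere, where $f=\sum_{i\in A}f_i(y_i)$ and $h_c=0$ for $c\notin B$. Steps 1 and 2 show that $g=0$.

*1) Every $h_c$ vanishes.* This is clear if $|C|=1$. Otherwise take distinct $c,d\in C$ and some $i\in A$, and set all other coordinates to zero. Write $\tau=2^{y_i}$, $p=2^{y_c}$ and $q=2^{y_d}$, and regard $h_c,h_d$ as functions of $p,q$. Then

$$g=F(\tau)(\tau pq-1)+h_c(p)(\tau q-1)+h_d(q)(\tau p-1)$$

for some function $F$. At $\tau=1$, the mean of $g$ under $\nu_c\otimes\nu_d$ is zero. Since $g\ge0$, we get the identity

$$F(1)(pq-1)+h_c(p)(q-1)+h_d(q)(p-1)=0. \tag{12}$$

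Setting $q=2$ or $p=2$ shows that $h_c$ and $h_d$ are affine. Call their slopes $a$ and $b$. Setting $q=1$ or $p=1$ gives $h_c(1)=h_d(1)=-F(1)$. Now (12) reads $(F(1)+a+b)(p-1)(q-1)=0$. Hence
$$h_c(p)=ap+b,\qquad h_d(q)=bq+a.$$

At points with $\tau pq=1$, substitution gives
$$g=(\tau-1)(ap+bq).$$
Nonnegativity at $(\tau,p,q)=(2,1,\frac12)$ and $(\frac12,2,1)$ forces $2a+b=0$. Exchanging $p$ and $q$ forces $a+2b=0$. So $a=b=0$, and $h_c=h_d=0$.

*2) $f$ vanishes.* We now have $f(y_A)(2^s-1)\ge0$. If $|s_A|<m(C)$, then $s$ takes both signs as $y_C$ varies, so $f(y_A)=0$.

Fix $i\in A$ and $y_i$ with $-m_i\le y_i<m_i$. As the other coordinates in $A$ vary, $s_A$ takes every integer value within $m(A-i)$ of $y_i$. By (8), $m_i\le m(A-i)+m(C)-1$. So these coordinates can be chosen to satisfy
$$-m(C)+1\le s_A\le m(C)-2.$$
Then $f$ vanishes at this point and also after $y_i$ is increased by one. Thus $f_i(y_i+1)=f_i(y_i)$. It follows that $f$ is constant, and $f(0)=0$. This proves that the distribution of $Y_W$ exists.

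*3) The remaining coordinates.* For $i\notin U$, the variable $Y_i$ is zero, and (9) reduces to $E[2^s]=1$. We attach the variables $Y_i$, $i\in U\setminus T$, conditionally independently given $Y_W$.

If $(i,T+i)\notin R$, take $Y_i$ uniform and independent. This satisfies (9) for $(i,T)$.

If $(i,T+i)\in R$, then $(i,T)\notin R$ because Rule 2 does not apply. We need $E[2^s|Y_i=a]=2^{-a}$ for each value $a$. By (8), $m_i<m(W)$, so $2^s$ takes values on both sides of $2^{-a}$. Hence there is a positive function $\phi_a(y_W)$ with $E[\phi_a]=1$ and $E[\phi_a2^s]=2^{-a}$. Define the conditional distribution of $Y_i$ by

$$\kappa(a|y_W)=\delta\,\nu_i(-a)\phi_a(y_W)\quad(a\ne0),\qquad \kappa(0|y_W)=1-\sum_{a\ne0}\kappa(a|y_W).$$

It is positive for small $\delta>0$, and the required equation holds for $a\ne0$. It also holds for $a=0$, because

$$E[\kappa(0|Y_W)(2^s-1)]=-\delta\sum_a\nu_i(-a)(2^{-a}-1)=0.\qquad∎$$

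### A.3 Two explanations of one input

Apply Lemma 2, with $L>1$, to the distributions of Lemma 3. Put

$$\beta_j=L^{2z_j},\qquad\beta'_j=2^{y_j}\beta_j,\qquad\Delta_S=\beta'_S-\beta_S=\beta_S(2^{s_S}-1).$$

Since $E_{M_S}[2^{s_S}]=1$, we have $\sum_xP\Delta_S=0$ for every $S$. So $P_S$ and $P'_S$ have the same normalizing constant.

Let $(i,S)\in R$. If $i\notin I_C$, then (9) with $T=S$ shows that the two reports agree. If $i\in I_C$, fix a value $y_i$ and put

$$d_\zeta=\sum_{x:\,x_i=(y_i,\zeta)}P(x)\beta_{S-i}(x)(2^{s_S}-1),\qquad\zeta=0,1.$$

Formula (9) with $T=S-i$ gives $d_0+d_1=0$. With $T=S+i$, it gives $d_0+L^2d_1=0$. So $d_0=d_1=0$, and the two reports agree.

Thus $\beta$ and $\beta'$ explain the same input, and $\beta'_j/\beta_j$ is nonconstant for every $j\in U$. This proves (a).

### A.4 Separating a given target

Suppose that $(J,S)$ satisfies none of (i)–(iii). Then $S\cap U\ne\emptyset$, so $\Delta_S\ne0$. We enlarge some variables by signs on which the likelihoods do not depend.

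*1) The case $|J|\ge2$.* Append signs $\xi,\eta\in\{\pm1\}$ to two different variables in $J$. Choose $h$ with $|h|<1$ and $\sum Ph\Delta_S\ne0$. Use the prior $P(x)(1+\xi\eta h(x))/4$. Each report sums out at least one of the signs, so the reports still agree. But the mean of $\xi\eta$ differs under $P_S$ and $P'_S$.

*2) The case $J=\{i\}$.* Fix a value $a$ of $X_i$, with $y_i=1$ if $i\in U$. Let $\Delta^a_D$ be the restriction of $\Delta_D$ to $x_i=a$. We claim that

$$\Delta^a_S\notin\operatorname{span}\{\Delta^a_D:(i,D)\in R\}. \tag{13}$$

The space $H_j=\operatorname{span}(\beta_j,\beta'_j)$ contains no nonzero constant, as one sees by setting $y_j=0$. Hence the spaces $H_D=\bigotimes_{j\in D}H_j$, $D\subset I_C-i$, regarded as spaces of functions of the variables other than $X_i$, form a direct sum. Also $\Delta^a_D\in H_{D-i}$. Since $(i,S)\notin R$, only $D=S\triangle\{i\}$ can be relevant to (13). If that report is present, then $i\in U$, because (iii) fails.

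If $S\cap U=\{i\}$, then $\Delta^a_S\ne0$ and $\Delta^a_{S-i}=0$, so (13) holds.

Otherwise $\beta_{S-i}$ and $\beta'_{S-i}$ are linearly independent, so $\Delta^a_S\ne0$. If $i\in U$, the two functions
$$\Delta^a_{S-i}=\beta'_{S-i}-\beta_{S-i},\qquad\Delta^a_{S+i}=\beta_i(a)(2\beta'_{S-i}-\beta_{S-i})$$
are also independent. So (13) holds again.

By (13), there is a function $h$ supported on $x_i=a$, with $|h|<1$, such that $\sum Ph\Delta_D=0$ for all $(i,D)\in R$ and $\sum Ph\Delta_S\ne0$. Append a sign $\xi$ to $X_i$ and use the prior $P(x)(1+\xi h(x))/2$. All reports still agree, but the mean of $\xi$ differs under $P_S$ and $P'_S$. This proves (b).

Finally, take $t$ independent copies of the example. Treat the copies of $X_i$ as one variable, and multiply their likelihoods. Every report and target becomes its $t$-fold product. The reports remain equal, while the total variation distance between the two targets tends to one by the law of large numbers. This proves (c). ∎

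## Appendix B: Proof of Theorem 2(a) and (c)

Regard $\theta_j=\log\beta_j$ as a function modulo constants. Define

$$\Phi(\theta)_j=\log P_{S_j}(X_j)=\theta_j+\log P_{S_j-j}(X_j)\quad\text{modulo constants}.$$

The probability $P_{S_j-j}(x_j)$ is an average of the positive numbers $P(x_j|x_{I-j})$. So $\Phi(\theta)-\theta$ is bounded. Therefore, with respect to any prescribed value, $\Phi$ has Brouwer degree one on all sufficiently large balls about the origin. This proves (a).

For (c), it suffices to find a prior and a point $\theta^0$ with $\det D\Phi(\theta^0)<0$. With respect to the value $\Phi(\theta^0)$, the degree is then $-1$ on a small ball about $\theta^0$ and $2$ on the rest of a large ball. Both degrees persist under small changes of the prior and the reports, so each region contains an explanation. Under a positive prior, different $\theta$ give different $P_{out}$.

The derivative is

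$$(D\Phi\,f)_j=f_j+\sum_{l\in S_j-j}E_{P_{S_j}}[f_l(X_l)|X_j]. \tag{14}$$

*1) A singular operator.* By Theorem 2(b) and Theorem 1, $U=U^*$ is nonempty. Take the $M_T$ of Lemma 3. Multiply $M_T$ by the positive function $(2^{s_T}-1)/s_T$, read as $\log2$ at $s_T=0$, and normalize. The resulting distributions $N_T$ satisfy $E_{N_{S_j}}[s_{S_j}|Y_j]=0$.

On families $(f_j(y_j))_{j\in U}$ modulo constants, define

$$(\Gamma f)_j=f_j+\sum_{l\in(S_j\cap U)-j}E_{N_{S_j}}[f_l(Y_l)|Y_j].$$

The family $f_j=y_j$ lies in its kernel, so $\det\Gamma=0$.

*2) A negative determinant.* Call the block $(j,l)$ of $\Gamma$ *free* if $l\in S_j$ and $S_l\ne S_j$. For such a block, add to $N_{S_j}$ a small table in $(y_j,y_l)$ with zero row and column sums, multiplied by the uniform distribution of the other coordinates.

This changes no single-variable marginal and no other pair marginal of $N_{S_j}$. The block $(l,j)$ uses the different distribution $N_{S_l}$. So only the block $(j,l)$ changes, and it can change by any sufficiently small linear map. Thus the entries of all free blocks can be varied independently.

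As a polynomial in these entries, $\det\Gamma$ has degree at most one in each, so it is harmonic. It is not the zero polynomial. Indeed, if all free blocks are set to zero, $\Gamma$ is block diagonal over the classes $A_T=\{j\in U:S_j=T\}$. On such a class it sends $f$ to $(E_{N_T}[F|Y_j])_{j\in A_T}$, where $F=\sum_{l\in A_T}f_l$. If these conditional means are all constant, then
$$\operatorname{Var}F=\sum_{j\in A_T}\operatorname{Cov}(F,f_j)=0,$$
and each $f_j$ is constant because $N_T$ is positive. So this operator is invertible.

By the minimum principle, a nonzero harmonic polynomial takes negative values arbitrarily near each of its zeros. We may therefore perturb the $N_T$, keeping them positive, so that $\det\Gamma<0$.

*3) Realization by one prior.* Apply Lemma 2 to the perturbed $N_T$, and put $\theta^0_j=2z_j\log L$. Let $L\to\infty$. By (7), the distribution $P_{S_j}$ conditioned on $Z_j=1$ concentrates on $z=S_j$, with $Y$ distributed as $N_{S_j}$. Conditioned on $Z_j=0$, it concentrates on $z=S_j-j$, with $Y$ distributed as $N_{S_j-j}$. In both cases $Z_l=1$ for all $l\in S_j-j$.

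Let $\pi$ be the surjective linear map that restricts each $f_j$ to $z_j=1$, modulo constants. The limit $D_\infty$ of (14) is the identity on $\ker\pi$ and satisfies $\pi D_\infty=\Gamma\pi$. Hence $\det D_\infty=\det\Gamma<0$, and $\det D\Phi(\theta^0)<0$ for large $L$. ∎
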